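# Optimal Preconditioning of Rectangular Matrices is NP-Hard and Approximately Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what each extra equation costs when an overdetermined linear system is preconditioned by scaling its rows and columns. For an invertible matrix, minimizing the Frobenius condition number is a geodesically convex problem. We show that convexity is lost with the first extra row, and we bound the loss.

Let $A$ be an $m\times n$ matrix of rank $n$, with $r=m-n\ge1$. We prove that the attainable bounds on the squared row norms of a scaling of $A$ and of its pseudoinverse form a set that is convex up to a factor $O(r\log m)$. A factor $\Omega(r)$ is necessary. The proof yields a deterministic polynomial-time algorithm that finds a scaling within a factor $O(r\log m)$ of the optimal Frobenius condition number. The factor available from earlier methods is $n$. For fixed $r$ we also give an approximation scheme.

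Finally, for unbounded $r$, the optimum is NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$. This holds for every Schatten condition number except the Euclidean one, and it extends to block-diagonal preconditioners and overdetermined polynomial systems.

*Keywords:* preconditioning; condition number; pseudoinverse; approximation algorithms.

## 1. Introduction

Rescaling the equations and unknowns of a linear system is cheap, preserves sparsity, and can greatly reduce its sensitivity to errors. Given a consistent system $Ax=b$, with $A\in\mathbb R^{m\times n}$ of rank $n$, one replaces $A$ by a *scaling* $M=XAY^{-1}$, where $X$ and $Y$ are positive diagonal matrices. The quality of $M$ is measured by
$$\kappa_{p,q}(M):=\|M\|_p\,\|M^\dagger\|_q,\qquad 1\le p,q\le\infty,$$
where $\|\cdot\|_p$ is the Schatten norm and $M^\dagger$ is the pseudoinverse. The main cases are the Euclidean condition number $\kappa=\kappa_{\infty,\infty}$ and the Frobenius condition number $\kappa_F=\kappa_{2,2}$. A star, as in $\kappa_F^\star(A)$, denotes the infimum over all scalings.

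### Optimal diagonal preconditioning of square matrices

The study of optimal scalings goes back to Forsythe and Straus [FS55], Bauer [Bau63] and van der Sluis [vdS69]. For invertible $A$, the Euclidean problem is convex in $(\log X,\log Y)$ [SO90, BM94]. Doğan, Ergür and Tsigaridas [DET25] extended this to all unitarily invariant norms and all symmetric groups of preconditioners, with geodesic convexity in place of convexity. Their algorithms minimize $\kappa_F$, which is smooth.

### Preconditioning overdetermined systems

Theorem 2.2(i) of [DET25] is stated for matrices of every shape. Its proof uses the identity $(XAY^{-1})^\dagger=YA^\dagger X^{-1}$, which is valid for invertible matrices but fails for tall ones.

**Example 1.** For $A=(1,1)^T$ and $X=\operatorname{diag}(1,2)$ we have $(XA)^\dagger=(\frac15,\frac25)$, whereas $A^\dagger X^{-1}=(\frac12,\frac14)$.

That proof does establish the log-convexity of the *cross condition number* $\|XAY^{-1}\|\,\|YBX^{-1}\|$ for a fixed matrix $B$. A tall matrix, however, has many left inverses $B$, and the best one depends on $X$. This leads to our question:

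> *How do the convexity and the complexity of optimal preconditioning depend on the number $r=m-n$ of extra rows?*

Several neighboring problems are tractable for every $r$. If only the columns are scaled, the identity above holds. If only the rows are scaled, minimizing $\kappa_F$ is an A-optimal design problem [Puk06], which is convex in $X^2$. The Euclidean condition number can be minimized by semidefinite programming, from one side [JLM+23] or from both [QGH+25].

Since $\kappa\le\kappa_F\le n\kappa$, the last result approximates $\kappa_F^\star$ within a factor $n$. Trying all square submatrices gives a factor $\sqrt{r+1}$, by a bound of Avron and Boutsidis [AB13], but requires $\binom mr$ convex programs. We know of no better guarantees. The closest hardness results concern selecting a well-conditioned set of columns, with no scaling allowed [ÇM09, IS25].

Section 2 states our results. Section 3 collects the tools concerning left inverses. Section 4 proves the convexity and algorithmic results, and Section 5 proves the lower bounds.

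## 2. Rectangular preconditioning through the lens of approximate convexity

### 2.1. A primer on budgets

Throughout, $A\in\mathbb R^{m\times n}$ has rank $n$; wide matrices are covered by transposition. Let $V$ be the disjoint union of the row indices $i$ and the column indices $j$, and put $N:=|V|=m+n$. Products, quotients and inequalities of vectors are coordinatewise, and $|\tau|$ is the sum of the coordinates of $\tau$.

**Definition 2.1.** A vector $\tau\in\mathbb R^V_{>0}$ is a *feasible budget* if some scaling $M$ of $A$ satisfies
$$\|e_i^TM\|^2\le\tau_i\quad(1\le i\le m),\qquad \|e_j^TM^\dagger\|^2\le\tau_j\quad(1\le j\le n).$$
The set of feasible budgets is $\mathcal B(A)$. The *convexity defect* $\delta(A)$ is the infimum of the $\delta\ge1$ with $\delta\cdot\operatorname{conv}\mathcal B(A)\subseteq\mathcal B(A)$.

We have $\|M\|_F^2+\|M^\dagger\|_F^2\ge2\kappa_F(M)$, with equality for a suitable multiple of $M$. Hence preconditioning is linear optimization over $\mathcal B(A)$:
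$$2\kappa_F^\star(A)=\inf\{|\tau|:\tau\in\mathcal B(A)\}.\tag{1}$$
If $A$ is square, each squared row norm is a sum of exponentials of linear forms in $(\log X,\log Y)$. So $\mathcal B(A)$ is convex and $\delta(A)=1$.

### 2.2. Precise statement of convexity results

Geodesic convexity on the diagonal group means convexity in $(\log X,\log Y)$. It fails for every nontrivial tall matrix.

**Proposition 2.2.** *Let $m>n\ge2$ and suppose that $A$ has no zero row. For any two matrix norms, the function $X\mapsto\log\big(\|XA\|\,\|(XA)^\dagger\|\big)$ is not geodesically convex on the positive diagonal matrices.*

Our main structural result says that the convexity of $\mathcal B(A)$ survives up to a factor independent of the entries of $A$. Set
$$H:=\sum_{t=1}^{2N}\frac1t,\qquad \Gamma:=100\,rH=O(r\log m).$$

**Theorem 2.3.**

(i) *If $r\ge1$, then $\delta(A)\le4\Gamma$.*

(ii) *For every odd $r\ge3$ and every $n\ge2r$, there is an $(n+r)\times n$ matrix $A$ with $\delta(A)\ge r/16$.*

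Proposition 2.2 is proved in Section 4.1, part (i) in Section 4.3, and part (ii) in Section 5.3.

### 2.3. Algorithms for the optimal preconditioner

Our algorithms are deterministic and run in the bit model. They take a rational matrix $A$ and return the rational matrices $X^{-2}$ and $Y^{-2}$.

**Theorem 2.4.** *There is an algorithm that, for any $A$ with $r\ge1$, finds a scaling $M$ with*
$$\kappa_F(M)\le32\,\Gamma\,\kappa_F^\star(A)=O(r\log m)\,\kappa_F^\star(A).$$
*Its running time is bounded by a polynomial in the bit size of $A$, independent of $r$.*

This improves on the factor $n$ whenever $r=o(n/\log n)$. We have not optimized the constants.

**Theorem 2.5.** *For $0<\varepsilon\le1$, a scaling $M$ with $\kappa_F(M)\le(1+\varepsilon)\kappa_F^\star(A)$ can be found in time $m^{O(r^2/\varepsilon)}$ times a polynomial in $1/\varepsilon$ and the bit size of $A$.*

The proofs are in Sections 4.4 and 4.5.

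### 2.4. Hardness with many extra rows

A *monotone circuit* $C$ consists of input nodes and of AND and OR gates, each reading two distinct earlier nodes. One gate is the output. Let $\operatorname{opt}(C)$ be the least number of true inputs that makes the output true.

**Theorem 2.6.** *From a monotone circuit $C$ with $s$ nodes one can construct, in polynomial time, an integer matrix $A$ of full column rank with $n=2s$ columns and at most $3s$ rows, such that for all $1\le p,q\le\infty$,*
$$\tfrac12\,n^2\operatorname{opt}(C)^{1/p+1/q}\le\kappa_{p,q}^\star(A)\le16\,n^2\operatorname{opt}(C)^{1/p+1/q}.$$
*Each row has at most five nonzero entries, of absolute value at most $n^4$.*

**Corollary 2.7.** *Fix $(p,q)\ne(\infty,\infty)$ and $0<\varepsilon<1$. It is NP-hard to approximate $\kappa_{p,q}^\star(A)$ within a factor $2^{(\log n)^{1-\varepsilon}}$, even when $r\le n^\varepsilon$.*

Both are proved in Section 5.2. Unless P = NP, the Euclidean condition number is therefore the only Schatten condition number that can be minimized efficiently over two-sided scalings of rectangular matrices.

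We do not close the gap between Corollary 2.7 and Theorem 2.4. By Theorem 2.6, a ratio $O(r^{1-\varepsilon})$ for $\kappa_F^\star$ would give a ratio $O(s^{1-\varepsilon})$ for $\operatorname{opt}(C)$ on all monotone circuits. The algorithms of [CMV23] achieve such ratios for bounded depth.

## 3. Left Inverses under Changing Weights

### 3.1. The scaling map

For $z=(w,y)\in\mathbb R^m_{>0}\times\mathbb R^n_{>0}$, let $M(z)$ be the scaling with $X=\operatorname{diag}(w)^{-1/2}$ and $Y=\operatorname{diag}(y)^{-1/2}$. For $w\ge0$ define
$$G_j(w):=\min\Big\{\sum_iw_ib_i^2:\ A^Tb=e_j\Big\}.$$
As a minimum of linear functions with nonnegative coefficients, $G_j$ is concave, nondecreasing and homogeneous of degree one. For $\eta\ge0$ define
$$F_\eta(z)_i:=\sum_j(A_{ij}^2+\eta)\,y_j,\qquad F_\eta(z)_j:=G_j(w).$$
For a left inverse $B$ of $A$, define a nonnegative $V\times V$ matrix $L_{\eta,B}$ by
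$$(L_{\eta,B}z)_i:=F_\eta(z)_i,\qquad (L_{\eta,B}z)_j:=\sum_iB_{ji}^2w_i.$$
Then $F_\eta(z)\le L_{\eta,B}z$. We put
$$\Psi_B(z):=|L_{0,B}z/z|=\|XAY^{-1}\|_F^2+\|YBX^{-1}\|_F^2.$$

**Lemma 3.1.** *The squared row norms of $M(z)$ and $M(z)^\dagger$ are the coordinates of $F_0(z)/z$. In particular, $\tau\in\mathcal B(A)$ if and only if $F_0(z)\le\tau z$ for some $z>0$.*

*Proof.* The squared entries of $M(z)$ are $A_{ij}^2y_j/w_i$. Its left inverses are the matrices $YBX^{-1}$ with $BA=I$, whose squared entries are $B_{ji}^2w_i/y_j$. The pseudoinverse is the left inverse in which every row has the least possible norm. ∎

### 3.2. Basic inverses

If $S$ is a set of $n$ rows with $A_S$ invertible, the *basic inverse* $B_S$ is $A_S^{-1}$ padded with zero columns. Let $\mathcal P$ be the convex hull of the basic inverses. Fix an integer $\beta\ge1$ that bounds the squared entries of $A$ and of all matrices in $\mathcal P$. For rational $A$, Cramer's rule provides such a $\beta$ of polynomial bit size.

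The next lemma is known [BT90, AB13, DW18]. We include its short proof.

**Lemma 3.2.** *Let $M=XAY^{-1}$, and draw $S$ with probability $\det(M_S)^2/\det(M^TM)$. Then*
$$\mathbb E\,[YB_SX^{-1}]=M^\dagger,\qquad \mathbb E\,\|YB_SX^{-1}\|_F^2\le(r+1)\|M^\dagger\|_F^2.$$

*Proof.* The matrix $YB_SX^{-1}$ is the padded inverse of $M_S$. Let $M'$ be $M$ with column $j$ replaced by a vector $c$. Cramer's rule for the normal equations and the Cauchy–Binet formula give
$$(M^\dagger c)_j=\frac{\sum_S\det M_S\det M'_S}{\det(M^TM)}=\mathbb E\,(M_S^{-1}c_S)_j.$$
Next, $\det(M_S)^2\|M_S^{-1}\|_F^2$ is the sum of the squared minors of order $n-1$ of $M_S$. Each set of $n-1$ rows lies in $r+1$ sets of $n$ rows. The squared minors of order $n-1$ of $M$ sum to $\det(M^TM)\|M^\dagger\|_F^2$, which gives the inequality. ∎

**Lemma 3.3.** *Let $B\in\mathcal P$, $z>0$, $0<\varepsilon\le1$ and $K=\beta N^2/\varepsilon$. There is $z'\in[1,K^N]^V$ with $\Psi_B(z')\le\Psi_B(z)+\varepsilon$.*

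*Proof.* Sort the coordinates of $z$ in increasing order. Replace every ratio of consecutive coordinates that exceeds $K$ by $K$, and normalize the smallest coordinate to $1$. Each ratio $z_v/z_u$ either does not increase or is at most $1/K$ afterwards. Finally, $\Psi_B$ is a combination of at most $N^2$ such ratios with coefficients in $[0,\beta]$. ∎

### 3.3. One left inverse for many weights

The best left inverse for one weight vector can be very poor for another. We construct a single left inverse that is nearly optimal on a whole polytope of weights.

Fix $w>0$. Let $\ell_1,\dots,\ell_m$ be the diagonal entries of the orthogonal projector onto $\operatorname{diag}(w)^{1/2}\ker A^T$. They are rational when $A$ and $w$ are, and
$$\sum_i\ell_i=r,\qquad w_id_i^2\le\ell_i\sum_kw_kd_k^2\quad\text{for all }d\in\ker A^T.\tag{2}$$
Define
$$\mathcal W:=\Big\{v\in[0,1]^m:\ \sum_i\ell_i(1-v_i)\le\tfrac15\Big\}.$$

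**Lemma 3.4.** *There is a left inverse $B$ of $A$ such that*
$$\sum_iv_iw_iB_{ji}^2\le10\,G_j(vw)\qquad\text{for all }v\in\mathcal W\text{ and all }j.$$
*For rational $A$ and $w$ it can be computed in polynomial time.*

The construction is the alternating trimming iteration of robust regression [RV06]. The contraction argument is in the spirit of [BJK15].

*Proof.* Fix $j$. For $v\ge0$ write $\langle a,b\rangle_v=\sum_iv_iw_ia_ib_i$, with seminorm $\|\cdot\|_v$, and write $\|\cdot\|$ when $v=\mathbf 1$. By (2),
$$\|d\|_{\mathbf 1-v}^2\le\tfrac15\|d\|^2,\qquad\|d\|_v^2\ge\tfrac45\|d\|^2\qquad(v\in\mathcal W,\ d\in\ker A^T).\tag{3}$$
So for $v\in\mathcal W$ there is a unique minimizer $b(v)$ of $\|b\|_v$ subject to $A^Tb=e_j$. It satisfies $\langle b(v),d\rangle_v=0$ for all $d\in\ker A^T$.

Start at $b_0=b(\mathbf 1)$. Given $b_t$, choose a vertex $v'$ of $\mathcal W$ that minimizes the linear function $v'\mapsto\|b_t\|_{v'}^2$, and set $b_{t+1}=b(v')$.

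Fix any vertex $v$ of $\mathcal W$, and put $b^*=b(v)$, $g=\|b^*\|_v$ and $d_t=b_t-b^*$. For the step from $t$ to $t+1$, let $\phi=(v'-v)_+$ and $\psi=(v-v')_+$. Then $\phi\le\mathbf 1-v$ and $\psi\le\min(v,\mathbf 1-v')$. The choice of $v'$ gives $\|b_t\|_\phi\le\|b_t\|_\psi$. Hence, by (3),
$$\|b^*\|_\phi\le\|b^*\|_\psi+\|d_t\|_\psi+\|d_t\|_\phi\le g+\tfrac2{\sqrt5}\|d_t\|.$$
The orthogonality relations for $b_{t+1}$ and $b^*$ give
$$\tfrac45\|d_{t+1}\|^2\le\|d_{t+1}\|_{v'}^2=\langle b^*,d_{t+1}\rangle_\psi-\langle b^*,d_{t+1}\rangle_\phi\le\tfrac1{\sqrt5}\big(g+\|b^*\|_\phi\big)\|d_{t+1}\|.$$
Thus $\|d_{t+1}\|\le\frac{\sqrt5}2g+\frac12\|d_t\|$, and so $\|d_t\|\le\sqrt5\,g+2^{-t}\|d_0\|$.

Let $c_-$ and $c_+$ be positive lower and upper bounds for the nonzero values of $\|b(v')-b(v)\|$ and $\|b(v)\|_v$, over all vertices $v,v'$. Take $t$ with $2^{-t}c_+\le c_-/2$. If $g>0$, then $\|d_t\|\le3g$. If $g=0$, then $\|d_t\|<c_-$, so $d_t=0$. In both cases
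$$\|b_t\|_v^2=g^2+\|d_t\|_v^2\le10\,G_j(vw).$$
The left side is linear in $v$ and the right side is concave, so the inequality extends from the vertices to all of $\mathcal W$. We take $b_t$ as row $j$ of $B$.

For rational data, the vertices $v$ and the vectors $b(v)$ have polynomial bit size. We may therefore choose $c_\pm$ in advance with $\log(c_+/c_-)$ polynomial. Each step solves one linear program and one least squares problem. ∎

## 4. Preconditioning Tall Matrices

### 4.1. Failure of geodesic convexity

*Proof of Proposition 2.2.* Since $m>n$, some row $i$ can be deleted without lowering the rank. This row is nonzero, so it belongs to a set $S$ with $A_S$ invertible. Scale row $i$ by $e^t$, the other rows of $S$ by $1$, and all remaining rows by $\varepsilon>0$. Let $f_\varepsilon(t)$ be the logarithm of the resulting condition number.

The limit $f_\varepsilon(-\infty)$ is finite. If $f_\varepsilon$ were convex, it would therefore be nondecreasing, and $f_\varepsilon(-\infty)\le f_\varepsilon(0)$. As $\varepsilon\to0$, the value $f_\varepsilon(0)$ stays bounded because $A_S$ is invertible. But $f_\varepsilon(-\infty)\to\infty$, because the corresponding matrices have rank $n$ and converge to a nonzero matrix of rank $n-1$. ∎

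### 4.2. A separating inequality

From now until Section 4.5 we assume $r\ge1$. The central step turns a solution of $F_\eta(z^0)\ge\tau z^0$ into a linear inequality that is valid for all scalings.

**Proposition 4.1.** *Let $\eta\ge0$ and $\tau,z^0>0$ satisfy $F_\eta(z^0)\ge\tau z^0$. There is a probability vector $\mu$ on $V$ such that*
$$\sum_{u\in V}\mu_u\,\frac{F_\eta(z)_u}{\tau_uz_u}\ge\frac1\Gamma\qquad\text{for every }z>0.$$
*For rational data, $\mu$ is computable in polynomial time from $A$, $\eta$ and $z^0$ alone.*

We will take $\mu$ to be a weighted occupation measure of a Markov chain, and bound each trajectory separately.

**Lemma 4.2.** *Let $h:V\to(0,1]$ equal $1$ outside a set $\Omega\subseteq V$. Every sequence $u_0,\dots,u_{2N}$ in $V$ with $u_0\in\Omega$ satisfies*
$$\sum_{t=0}^{2N-1}\frac{\mathbf 1_\Omega(u_t)}{t+1}\cdot\frac{h(u_{t+1})}{h(u_t)}\ge\frac12.$$

*Proof.* Suppose that the sequence first leaves $\Omega$ at time $k\ge1$. The first $k$ ratios have product $1/h(u_0)\ge1$, so their sum is at least $k$ by the arithmetic–geometric mean inequality. Each has weight at least $1/k$, and the total is at least $1$.

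Suppose instead that the sequence stays in $\Omega$. Remove closed cycles from it, one at a time, until no element repeats. At most $N-1$ of the $2N$ steps remain. The ratios along the removed steps have product $1$, and there are more than $N$ of them, so their sum exceeds $N$. Each has weight at least $1/(2N)$. ∎

*Proof of Proposition 4.1.* Write $F=F_\eta$ and $z^0=(w^0,y^0)$. Let $\ell$, $\mathcal W$ and $B$ be given by Section 3.3 at $w^0$, and put $L=L_{\eta,B}$. Since $Lz^0\ge F(z^0)\ge\tau z^0>0$, the formula
$$P_{uv}:=\frac{L_{uv}z^0_v}{(Lz^0)_u}$$
defines a stochastic matrix. Let $(U_t)$ be the Markov chain with transition matrix $P$ that starts at row $i$ with probability $\ell_i/r$. Define
$$\mu_u:=\frac1H\sum_{t=0}^{2N-1}\frac{\Pr[U_t=u]}{t+1}.$$
This vector is computable in polynomial time.

Let $z>0$ and $x=z/z^0$. The desired inequality is unchanged when $z$ is multiplied by a positive scalar. As $\sum_i\ell_i\ge1$, we may thus assume that
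$$\sum_{i:\,x_i<1}\ell_i<\frac15\le\sum_{i:\,x_i\le1}\ell_i.\tag{4}$$
Put $h=\min(x,\mathbf 1)$ and $\Omega=\{u:x_u\le1\}$. By the first inequality in (4), the row part of $h$ lies in $\mathcal W$. Monotonicity and Lemma 3.4 give
$$F(z)\ge F(hz^0)\ge\tfrac1{10}L(hz^0)=\tfrac1{10}(Lz^0)(Ph)\ge\tfrac1{10}\,\tau z^0\,(Ph).$$
On $\Omega$ we have $z_u=h_uz_u^0$. Therefore, for all $u\in V$,
$$\frac{F(z)_u}{\tau_uz_u}\ge\frac{\mathbf 1_\Omega(u)}{10}\cdot\frac{(Ph)_u}{h_u}.$$
Averaging over $\mu$ and using the Markov property,
$$\sum_u\mu_u\frac{F(z)_u}{\tau_uz_u}\ge\frac1{10H}\,\mathbb E\sum_{t=0}^{2N-1}\frac{\mathbf 1_\Omega(U_t)}{t+1}\cdot\frac{h(U_{t+1})}{h(U_t)}.$$
The second inequality in (4) says that $\Pr[U_0\in\Omega]\ge1/(5r)$. By Lemma 4.2, the right side is at least $1/(100rH)$. ∎

### 4.3. Approximate convexity of the budgets

We find the vector $z^0$ by value iteration, a standard method for order-preserving homogeneous maps (see [AGG12]).

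**Lemma 4.3.** *Let $\eta>0$ and $\tau>0$. There is $z>0$ satisfying*
$$\text{(a)}\ \ F_\eta(z)\le2\tau z\qquad\text{or}\qquad\text{(b)}\ \ F_\eta(z)\ge\tau z.$$
*For rational data it can be found in polynomial time. Its bit size is polynomial in the bit sizes of $A$ and $\eta$ and in $\max_u|\log\tau_u|$.*

*Proof.* Start at $z=\mathbf 1$. In each round let $J=\{u:F_\eta(z)_u<\tau_uz_u\}$. If $J$ is empty, stop with (b). Otherwise halve $z_u$ for all $u\in J$, and stop if every coordinate has now been halved at least once. In that case (a) holds: the inequality at $u$ was true just after the last halving of $z_u$, and $F_\eta(z)_u$ has not increased since.

It remains to bound the number of rounds. In every round except the last, some coordinate $u$ has $z_u=1$ and $F_\eta(z)_u\ge\tau_u$. Whether $u$ is a row or a column, this forces
$$\max_jy_j\ge\varepsilon_1:=\min\Big(1,\frac{\tau_{\min}}{n(\beta+\eta)}\Big).$$
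In such a round $w_i$ is halved only if $\tau_iw_i>\eta\varepsilon_1$. So at the start of every round, all $w_i$ are at least $\varepsilon_2:=\min\big(1,\eta\varepsilon_1/(2\tau_{\max})\big)$.

The Cauchy–Schwarz inequality gives $G_j(\mathbf 1)\ge1/(m\beta)$, so $y_j$ is halved only if $\tau_jy_j>\varepsilon_2/(m\beta)$. Each coordinate is therefore halved a number of times that is polynomial in the stated quantities. ∎

*Proof of Theorem 2.3(i).* Let $\bar\tau=\sum_a\theta_a\tau^a$ be a finite convex combination of feasible budgets. Choose $z^a>0$ with $F_0(z^a)\le\tau^az^a$. Then choose $\eta>0$ so small that $F_\eta(z^a)\le\frac32\tau^az^a$ for every $a$.

Apply Lemma 4.3 to $\tau=2\Gamma\bar\tau$. In case (b), Proposition 4.1 gives $\frac32\sum_u\mu_u\tau^a_u/\tau_u\ge1/\Gamma$ for every $a$. Averaging with the weights $\theta_a$ yields $3/(4\Gamma)\ge1/\Gamma$, which is false. So (a) holds, and $4\Gamma\bar\tau\in\mathcal B(A)$ by Lemma 3.1. ∎

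### 4.4. Complexity analysis of the approximation algorithm

The algorithm moves its budget toward the coordinates indicated by $\mu$. Its analysis uses a logarithmic potential, as in the multiplicative weights method [AHK12]. Set $K=2\beta N^2$ and $\eta=N^{-2}K^{-N}$.

> **Algorithm 1.** For $\Lambda=1,2,4,\dots$, set $\sigma=\mathbf 1\in\mathbb R^V$ and repeat the following $N^2$ times.
>
> 1. Apply Lemma 4.3 to $\tau=\Lambda\sigma/|\sigma|$, obtaining $z$.
> 2. In case (a), return $z$.
> 3. In case (b), compute $\mu$ from Proposition 4.1 with $z^0=z$, and replace $\sigma$ by $\sigma+\mu$.

*Proof of Theorem 2.4.* Write $\kappa^\star=\kappa_F^\star(A)\ge1$. A returned vector satisfies $\kappa_F(M(z))\le\frac12|F_0(z)/z|\le\Lambda$. So it suffices to show that the inner loop returns whenever $\Lambda\ge16\Gamma\kappa^\star$.

By (1) and Lemma 3.2, there are $z>0$ and $B\in\mathcal P$ with $\Psi_B(z)\le2\kappa^\star+\frac12$. Lemma 3.3 gives $z^*\in[1,K^N]^V$ with $\Psi_B(z^*)\le2\kappa^\star+1$. The vector $\tau^*=F_\eta(z^*)/z^*$ then satisfies
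$$|\tau^*|\le\Psi_B(z^*)+\eta\,mnK^N\le2\kappa^\star+2\le4\kappa^\star.$$
Put $\pi=\tau^*/|\tau^*|$, and consider the potential $\sum_u\pi_u\ln\sigma_u$, which starts at $0$.

After $t$ updates we have $|\sigma|=N+t$. If case (b) occurs next, Proposition 4.1 evaluated at $z^*$ gives
$$\sum_u\pi_u\frac{\mu_u}{\sigma_u}\ge\frac{\Lambda}{\Gamma|\tau^*|(N+t)}\ge\frac4{N+t}.$$
Since $\mu_u/\sigma_u\le1$ and $\ln(1+x)\ge x/2$ on $[0,1]$, the potential grows by at least $2/(N+t)$. After $N^2$ updates it would be at least
$$\sum_{t=0}^{N^2-1}\frac2{N+t}\ge2\ln(1+N).$$
But each $\sigma_u$ would be at most $1+N^2<(1+N)^2$, a contradiction.

The number of values of $\Lambda$ is polynomial, because $\kappa^\star\le\kappa_F(A)$. Every $\tau_u$ lies between $1/(N+N^2)$ and $\Lambda$. Hence the vectors $z$ and $\mu$ have uniformly polynomial bit size, and so do the sums $\sigma$. ∎

### 4.5. A fixed number of extra rows

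We use Maurey's sampling argument [Pis81] to reduce the problem to a short list of cross condition numbers.

*Proof of Theorem 2.5.* Let $k=\max(1,\lceil r/\varepsilon\rceil)$, and let $\mathcal N\subseteq\mathcal P$ consist of all averages of $k$ basic inverses, with repetitions allowed. Then $|\mathcal N|\le m^{rk}$.

Fix $z>0$ and let $M=M(z)$. Draw $k$ independent sets as in Lemma 3.2, and let $B$ be the average of their basic inverses. Averaging divides the variance by $k$, so
$$\mathbb E\,\|YBX^{-1}\|_F^2\le(1+r/k)\,\|M^\dagger\|_F^2.$$
Thus some $B\in\mathcal N$ has $\Psi_B(z)\le(1+\varepsilon)|F_0(z)/z|$. With $K=\beta N^2/\varepsilon$, equation (1) and Lemma 3.3 give
$$\min_{B\in\mathcal N}\ \min_{z\in[1,K^N]^V}\Psi_B(z)\le2(1+\varepsilon)\kappa_F^\star(A)+\varepsilon.$$
For each $B$, the function $x\mapsto\ln\Psi_B(e^x)$ is convex and $2$-Lipschitz. The ellipsoid method [GLS88] minimizes it over $[0,N\ln K]^V$, up to an additive error $\varepsilon$, in polynomial time.

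We always have $2\kappa_F(M(z))\le\Psi_B(z)$. So the best point found, rounded to a rational vector, has $\kappa_F(M(z))\le(1+O(\varepsilon))\kappa_F^\star(A)$. Dividing $\varepsilon$ by a constant completes the proof. ∎

## 5. Encoding Circuits in Tall Matrices

### 5.1. Setup

Let $C$ be a monotone circuit with $s$ nodes and output $o$. Put $n=2s$ and $T=n^2$. A *rule* is a triple $(v,U,c)$ consisting of a node $v$, called its *head*, a set of nodes $U$, called its *body*, and a coefficient $c$. We use the following rules.

- A gate $v=u_1\wedge u_2$ has the rule $(v,\{u_1,u_2\},T^2)$.
- A gate $v=u_1\vee u_2$ has the rules $(v,\{u_1\},T^2)$ and $(v,\{u_2\},T^2)$.
- An input $v$ has the *return rule* $(v,\{o\},T^2)$ and the *purchase rule* $(v,\{v\},T)$.

Feeding the output back to the inputs is a familiar device in reductions from circuits to closure problems; compare [ADF95].

The matrix $A$ has two columns $x_v,x'_v$ for each node. Its rows are the linear forms
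$$x_v-x'_v\quad\text{for each node }v,\qquad\quad x_v+c\sum_{u\in U}(x_u-x'_u)\quad\text{for each rule }(v,U,c).$$
Its size, sparsity and entries are as stated in Theorem 2.6. The number $r$ of extra rows equals the number of inputs plus the number of OR gates.

**Lemma 5.1.** *Suppose that setting the inputs in $I$ to true satisfies $C$. Then some limit of scalings of $A$ is, apart from zero rows, block diagonal with one $2\times2$ block for each node. The block of each $v\in I$ is*
$$D=\begin{pmatrix}n&-n\\ n+1/n&-n\end{pmatrix}.$$
*It occupies the columns $x_v,x'_v$, the row $x_v-x'_v$ and the purchase row of $v$. All other blocks are orthogonal. In particular, $A$ has rank $n$.*

*Proof.* List the true nodes in topological order, followed by the false nodes in topological order. Select one rule for each node as follows:

- for a true input, the purchase rule;
- for a true gate, a rule whose body is true;
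- for a false input, the return rule;
- for a false gate, any rule.

Except for purchase rules, the body of a selected rule precedes its head in the list.

The closure of the set of scalings is invariant under scaling, so we may take limits one after another. First send the rows of unselected rules to zero. What remains is block lower triangular, with diagonal blocks
$$\begin{pmatrix}1&-1\\1+T&-T\end{pmatrix}\ \text{ for }v\in I,\qquad\begin{pmatrix}1&-1\\1&0\end{pmatrix}\ \text{ for }v\notin I.$$
Multiply block row $t$ by $\varepsilon^t$ and block column $t$ by $\varepsilon^{-t}$, and let $\varepsilon\to0$. This removes the off-diagonal blocks.

In a block of the first kind, multiply the rows by $n$ and $1/n$ to obtain $D$. In a block of the second kind, multiply the first row by $\varepsilon$ and the second column by $1/\varepsilon$. The limit is $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. ∎

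Conversely, every scaling $M=XAY^{-1}$ orders the nodes. Let $\lambda_v$ be the larger of the entries of $Y$ at $x_v$ and $x'_v$. Call $v$ *derived* if some rule with head $v$ has $\lambda_u>\lambda_v$ for every $u$ in its body.

Let $\xi_v$ be the sum of the coordinate vectors of $x_v$ and $x'_v$, and put $f_v=Y\xi_v/\|Y\xi_v\|$. The vectors $f_v$ are orthonormal.

**Lemma 5.2.** *The vector $Mf_v$ is supported on the at most two rules with head $v$. If $v$ is not derived, then each such rule $\rho=(v,U,c)$ has a node $u\in U$ with*
$$|(Mf_v)_\rho|\le|M_{\rho,x'_u}|/c.$$

*Proof.* The vector $A\xi_v$ is the indicator of the rules with head $v$. This gives the support, and also $|(Mf_v)_\rho|\le X_\rho/\lambda_v$. If $v$ is not derived, some $u\in U$ has $\lambda_u\le\lambda_v$. Then $|M_{\rho,x'_u}|\ge cX_\rho/\lambda_u\ge cX_\rho/\lambda_v$. ∎

### 5.2. The optimal condition number of a circuit

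*Proof of Theorem 2.6.* Let $k=\operatorname{opt}(C)$ and $\alpha=1/p+1/q\le2$.

We begin with the upper bound. Apply Lemma 5.1 with $|I|=k$. Since $\det D=1$ and $\|D\|_F\le3n$, the limit matrix has $k$ singular values in $[1,3n]$, and the others are at most $1$. Its Schatten $p$-norm is at most $3nk^{1/p}+n\le4nk^{1/p}$. In the same way its pseudoinverse has Schatten $q$-norm at most $4nk^{1/q}$. The condition number is continuous at matrices of rank $n$, so $\kappa_{p,q}^\star(A)\le16n^2k^\alpha$.

For the lower bound, fix a scaling $M$. If $\kappa(M)>T^2/2$ we are done, because $\kappa_{p,q}\ge\kappa$ and $k^\alpha\le T$. Otherwise,
$$\|M\|_\infty/T^2\le\tfrac12\sigma_{\min}(M)\le\tfrac12\|Mf_v\|\qquad\text{for every node }v.\tag{5}$$
By Lemma 5.2, a gate that is not derived has $\|Mf_v\|\le\sqrt2\,\|M\|_\infty/T^2$, contradicting (5). So every gate is derived.

Let $I$ be the set of inputs that are not derived, and set these inputs to true. We claim that every node $v$ with $\lambda_v\ge\lambda_o$ is true, and argue by downward induction on $\lambda_v$. Such an input is not derived, so it lies in $I$. Such a gate has a rule whose body consists of nodes with larger $\lambda$. These nodes are true, and hence so is the gate. In particular $o$ is true, and $|I|\ge k$.

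For $v\in I$, let $a_v>0$ be the absolute value of the entry of $M$ in the purchase row of $v$ and the column $x'_v$. These rows and columns form a diagonal submatrix, so $\|M\|_p\ge\|a\|_p$. Lemma 5.2 and (5) give
$$\|Mf_v\|\le a_v/T+\tfrac12\|Mf_v\|,\qquad\text{that is,}\qquad\|Mf_v\|\le2a_v/T.$$
The vectors $Mf_v$ have disjoint supports, and $M^\dagger$ maps them to the orthonormal vectors $f_v$. Therefore $\|M^\dagger\|_q\ge\frac T2\|1/a\|_q$. Comparing the power means of $a$ and of $1/a$ with their geometric means, we conclude that
$$\kappa_{p,q}(M)\ge\tfrac T2\,\|a\|_p\,\|1/a\|_q\ge\tfrac T2\,|I|^\alpha\ge\tfrac12n^2k^\alpha.\qquad∎$$

*Proof of Corollary 2.7.* Dinur and Safra [DS04] proved that, for every $\varepsilon'>0$, the minimum weight of a satisfying assignment of a monotone formula of size $s$ is NP-hard to approximate within $2^{(\log s)^{1-\varepsilon'}}$. This statement is unaffected by polynomial changes in size.

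We may therefore pass to gates of fan-in two, and add unused AND gates until $r\le n^\varepsilon$. By Theorem 2.6, approximating $\kappa^\star_{p,q}(A)$ within a factor $R$ approximates $\operatorname{opt}(C)$ within $(32R)^{1/\alpha}$. Here $\alpha>0$ is fixed, and the claim follows by taking $\varepsilon'<\varepsilon$. ∎

### 5.3. A lower bound on the convexity defect

*Proof of Theorem 2.3(ii).* Write $r=2k-1$, and let $C$ be a binary tree of OR gates on $k$ inputs. Its matrix $A$ has size $3r\times2r$. It suffices to treat this size, since $\mathcal B(A\oplus I)=\mathcal B(A)\times\mathcal B(I)$ for an identity matrix $I$.

Each single input $v$ satisfies $C$, and the rows of $D$ and $D^{-1}$ have squared norms below $3T$. By Lemma 5.1 and continuity, the budget that equals $3T$ on the four indices of the block of $v$, and $2$ elsewhere, is feasible. These sets of four indices are disjoint for distinct inputs. So the average of the $k$ budgets has all coordinates at most $3T/k+2\le4T/k$.

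Now let $\tau$ be any feasible budget, attained by $M$. A node $v$ that maximizes $\lambda_v$ is not derived, so Lemma 5.2 gives $\|Mf_v\|\le\sqrt{2\tau_{\max}}/T$. The unit vector $f_v=M^\dagger Mf_v$ has two nonzero coordinates, each at most $\sqrt{\tau_{\max}}\,\|Mf_v\|$ in absolute value. Hence $\tau_{\max}\ge T/2$, and $\delta(A)\ge k/8\ge r/16$. ∎

### 5.4. Applications

**Block-diagonal preconditioners.** Corollary 2.7 also holds when $X$ and $Y$ range over invertible block-diagonal matrices with a fixed block size $b$. Indeed, the optimum for $A\otimes I_b$ lies between $\kappa^\star_{p,q}(A)$ and $b^{1/p+1/q}\kappa^\star_{p,q}(A)$.

The upper bound comes from scalar blocks. For the lower bound, let $M=X(A\otimes I_b)Y^{-1}$, where $X$ and $Y$ have blocks $X_i$ and $Y_j$. Fix a vector $\zeta\ne0$ and define isometries by
$$J_Xe_i=e_i\otimes\frac{X_i\zeta}{\|X_i\zeta\|},\qquad J_Ye_j=e_j\otimes\frac{Y_j\zeta}{\|Y_j\zeta\|}.$$
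Then $MJ_Y=J_XM'$, where $M'_{ij}=A_{ij}\|X_i\zeta\|/\|Y_j\zeta\|$ defines a scaling of $A$. Hence $\|M'\|_p\le\|M\|_p$. Moreover $B'=J_Y^*M^\dagger J_X$ is a left inverse of $M'$, and $M'^\dagger=B'(M'M'^\dagger)$. Since $M'M'^\dagger$ is an orthogonal projector, $\|M'^\dagger\|_q\le\|M^\dagger\|_q$.

**Polynomial systems.** For the system $\boldsymbol f(x)=Ax$ at the root $0$, the Bombieri–Weyl norm is $\|A\|_F$ and the Jacobian is $A$. The local condition numbers $\mu$ and $\mu_F$ of [DET25] then equal $\kappa_{2,\infty}(A)$ and $\kappa_F(A)$. So Corollary 2.7 applies to scaling the equations and variables of an overdetermined polynomial system, already in degree one.

## References

- [AB13] H. Avron, C. Boutsidis, *Faster subset selection for matrices and applications*, SIAM J. Matrix Anal. Appl. 34 (2013).
- [ADF95] K. Abrahamson, R. Downey, M. Fellows, *Fixed-parameter tractability and completeness IV*, Ann. Pure Appl. Logic 73 (1995).
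- [AGG12] M. Akian, S. Gaubert, A. Guterman, *Tropical polyhedra are equivalent to mean payoff games*, Internat. J. Algebra Comput. 22 (2012).
- [AHK12] S. Arora, E. Hazan, S. Kale, *The multiplicative weights update method*, Theory Comput. 8 (2012).
- [Bau63] F. L. Bauer, *Optimally scaled matrices*, Numer. Math. 5 (1963).
- [BJK15] K. Bhatia, P. Jain, P. Kar, *Robust regression via hard thresholding*, NeurIPS 2015.
- [BM94] R. Braatz, M. Morari, *Minimizing the Euclidean condition number*, SIAM J. Control Optim. 32 (1994).
- [BT90] A. Ben-Tal, M. Teboulle, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl. 139 (1990).
- [ÇM09] A. Çivril, M. Magdon-Ismail, *On selecting a maximum volume sub-matrix of a matrix and related problems*, Theoret. Comput. Sci. 410 (2009).
- [CMV23] E. Chlamtáč, Y. Makarychev, A. Vakilian, *Approximating red-blue set cover and minimum monotone satisfying assignment*, APPROX 2023.
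- [DET25] M. L. Doğan, A. Ergür, E. Tsigaridas, *Optimal preconditioning is a geodesically convex optimization problem*, arXiv:2512.06618.
- [DS04] I. Dinur, S. Safra, *On the hardness of approximating label-cover*, Inform. Process. Lett. 89 (2004).
- [DW18] M. Dereziński, M. Warmuth, *Reverse iterative volume sampling for linear regression*, J. Mach. Learn. Res. 19 (2018).
- [FS55] G. Forsythe, E. Straus, *On best conditioned matrices*, Proc. Amer. Math. Soc. 6 (1955).
- [GLS88] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
- [IS25] I. Ipsen, A. Saibaba, *Many (most?) column subset selection criteria are NP hard for a few columns*, arXiv:2511.02740.
- [JLM+23] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian, *Structured semidefinite programming for recovering structured preconditioners*, arXiv:2310.18265.
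- [Pis81] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, 1980–81.
- [Puk06] F. Pukelsheim, *Optimal Design of Experiments*, SIAM, 2006.
- [QGH+25] Z. Qu, W. Gao, O. Hinder, Y. Ye, Z. Zhou, *Optimal diagonal preconditioning*, Oper. Res. 73 (2025).
- [RV06] P. Rousseeuw, K. Van Driessen, *Computing LTS regression for large data sets*, Data Min. Knowl. Discov. 12 (2006).
- [SO90] R. Sezginer, M. Overton, *The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices*, IEEE Trans. Automat. Control 35 (1990).
- [vdS69] A. van der Sluis, *Condition numbers and equilibration of matrices*, Numer. Math. 14 (1969).
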